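# Selective sampling and the size of the committee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the number of labels used by Query by Committee, in the noiseless Bayesian model, depends sharply on the size of the committee. For perceptrons in $R^3$ with the uniform prior and for every $k$, we construct an input distribution on which a committee of $2k+2$ has exponentially decreasing error, while no filter that selects on at most $2k+1$ votes per example does better than a power law. For the "parallel planes" problem with a uniform prior, an input density within a factor $\lambda$ of uniform, and dimension of order $\log(1/\lambda)$, we show that the worst-case rate of exponential decrease for a fixed committee of $2k$ is $\lambda^{2/(k+1)}$, up to logarithmic factors. Thus the dependence on $\lambda$ found by Freund, Seung, Shamir and Tishby is essentially optimal for two members. Finally, for fixed confidence, VC dimension and $k$, a committee of $2k$ competes with any learner that uses $M$ unlabeled examples, at a label overhead of $\tilde O(M^{1/(k+1)})$. This exponent is optimal.

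**Keywords:** selective sampling, query by committee, Bayesian learning, lower bounds

## 1. Introduction

A selective sampler watches a stream of unlabeled examples and pays only for the labels it requests. Query by Committee (Seung, Opper & Sompolinsky, 1992) makes the decision by a vote. It draws $2k$ concepts from the posterior and requests the label when they split evenly. How large does the committee have to be?

The usual answer is that two members suffice. Freund, Seung, Shamir and Tishby (1997), hereafter FSST, showed that a committee of two has exponentially decreasing error on certain half-space problems with nearly uniform distributions. They remark in a note that larger committees give only a minor improvement, and they leave open whether the algorithm is effective more generally. Experiments with bagged and boosted committees also report small returns from extra members (Bloodgood, 2018).

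We show that the size of the committee limits how far these results can be improved. The limit is already visible in FSST's parallel planes problem. When the input density is within a factor $\lambda$ of uniform, their label bound is proportional to $1/\lambda$. We prove that the right power for $2k$ members is $\lambda^{-2/(k+1)}$, in dimension of order $\log(1/\lambda)$ and up to logarithmic factors. With about $\log(1/\lambda)$ members, only a logarithmic dependence remains.

Without near-uniformity, each additional pair of members can give an exponential saving. We exhibit input distributions $\mathcal D_\beta$ for perceptrons in $R^3$, with the uniform prior, on which a committee of $2k$ converges exponentially if and only if $\beta\le 2k+1$. If the prior and the input distribution may depend on the accuracy $\epsilon$, the gap is almost as wide as possible. Then $2k+2$ members use polylogarithmically many labels, while $2k+1$ members need nearly the $1/\epsilon$ labels of passive learning.

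The lower bounds hold for every way of selecting examples by their votes, and for every final prediction rule. They share one cause: a small committee cannot distinguish a rare informative input from an accidental tie on a common, nearly determined one. We complement them with an upper bound that holds for every class of finite VC dimension.

Later analyses of the algorithm include an extension of the information gain bound to concave priors (Gilad-Bachrach, 2006) and a generalization to other forms of feedback (Tosh & Dasgupta, 2018). Other algorithms achieve exponential rates for log-concave inputs (Balcan & Long, 2013). The closest negative results are the following. Dasgupta (2004) showed that points on a circle are hard for every active learner, and Dasgupta (2005) observed that adding a few helpful inputs can remove the difficulty. Gonen, Sabato and Shalev-Shwartz (2013) separated a greedy pool-based learner from the filter that queries every undetermined example. Our examples build on the idea of rare helpful inputs. We know of no earlier theorem in which the size of the committee changes the order of the label complexity.

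Section 2 defines the model, and Section 3 illustrates the obstruction. Section 4 gives a criterion for exponential decrease. Section 5 contains the three main constructions, Section 6 the general upper bound, and Section 7 some open questions. Geometric estimates are proved in Appendix A.

## 2. Preliminaries

Inputs are drawn independently from a distribution $\mathcal D$. The target $c$ is drawn from a known prior $\mathcal P$ on a class of VC dimension at most $d$, where $d\ge1$. Labels are noiseless. The error of a hypothesis $h$ is $\mathcal D(h\ne c)$. We write $\log$ for the logarithm to base two.

The *version space* $V$ is the set of concepts consistent with the labels received. For an input $x$ put

$$F(x)=\mathcal P(c(x)=1\mid c\in V),\qquad v(x)=F(x)(1-F(x)),\qquad a_k(V)=\int v^k\,d\mathcal D .$$

A *vote* on $x$ is the label given to it by a fresh draw from $\mathcal P$ restricted to $V$. Given $V$, such a draw has expected error $2a_1(V)$. Every prediction rule has expected error at least $a_1(V)$, since $\min(F,1-F)\ge v$.

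The algorithm $\mathbf{QBC}(2k)$ takes $2k$ votes on each example and queries it on a tie. It therefore accepts $x$ with probability $b_k(4v(x))^k$, where $b_k=\binom{2k}{k}4^{-k}\in[2^{-k},1/2]$. Its next query has density $v^k/a_k(V)$ with respect to $\mathcal D$. It outputs a random concept from its final version space.

**Definition.** A *$q$-vote filter* works in rounds. In each round it draws as many fresh examples as it likes and sees $q$ votes on each. It then stops, or chooses one of these examples to be labeled. The choice may depend on the votes, on $\mathcal P$ and $\mathcal D$, on random coins and on all earlier rounds. The examples themselves are revealed only at the end of the round, and cannot be chosen later. The final prediction rule is arbitrary.

This covers all thresholds on the vote, including ones that vary with time, and the choice of the most contested example in a fresh batch. We write $V_n$ for the version space after $n$ queries, or the last one if there are fewer. We write $e_n$ for the expected error of the output under a budget of $n$ queries.

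Our first lemma is the counting argument of Haussler, Kearns and Schapire (1994) and FSST.

**LEMMA 1** *Let $U_i$ be the version space of $\mathbf{QBC}(2k)$ after $i$ examples, and let $I_m=d\log(m+1)$. Then*

$$\sum_{i<m}E\int b_k(4v_{U_i})^{k+1}d\mathcal D\le I_m,\qquad \Pr\big(\mathcal P(U_m)<(m+1)^{-d-1}\big)\le\frac1{m+1}.$$

**Proof:** By Sauer's lemma (Sauer, 1972), $m$ examples divide the class into at most $(m+1)^d$ cells, and $U_m$ contains the cell of the target. This gives the second claim, and also $E[-\log\mathcal P(U_m)]\le I_m$. The last expectation is the sum of the expected information gains of the $m$ steps. An accepted example contributes the binary entropy of $F(x)$, which is at least $4v(x)$. ■

Call a problem *symmetric* if there is a $\mathcal D$-preserving involution $x\mapsto\bar x$ such that $c(\bar x)=1-c(x)$ for almost every $c$. All our examples are symmetric. The next lemma says that in such a problem no use of $2k+1$ votes is more selective than a tie among $2k$.

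**LEMMA 2** *Run a $(2k+1)$-vote filter on a symmetric problem. Condition on the earlier rounds, on the target, and on the votes and the choice made in the current round. Suppose that $j\le k$ of the votes on the chosen example $x$ are in the minority. Then for every set $B$ invariant under the involution,*

$$\Pr(x\in B)\le\frac{\mathcal D(B)}{a_k(V)}\qquad\text{and}\qquad \Pr(x\in B)\le 4^k\,\frac{\int_B v^j\,d\mathcal D}{\int v^j\,d\mathcal D}.$$

**Proof:** Under this conditioning, $x$ has density proportional to $F^j(1-F)^{2k+1-j}$, or to the same expression with $F$ and $1-F$ exchanged. The involution exchanges the two. On invariant sets we may therefore use their sum,

$$g=v^j\big(F^{2(k-j)+1}+(1-F)^{2(k-j)+1}\big).$$

The bracket lies between $4^{-(k-j)}$ and $1$. Since $v\le1/4$, we get $v^k\le g\le1$ and $4^{-k}v^j\le g\le v^j$. These give the two bounds. ■

## 3. A simple learning problem

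**PROPOSITION 1** *Let $n=\lfloor M^{1/(k+1)}/800\rfloor\ge1$. There is a problem of VC dimension at most two with the following properties. Some learner identifies the target with probability $0.99$ from $M$ examples and one label. Every $(2k+1)$-vote filter with a budget of $n$ queries has error at least $3/M$ with probability above $0.48$.*

**Proof:** The target is a pair $(b,u)$ of independent variables. Here $b$ is a fair bit, and $u$ equals $0$ with probability $199/200$ and is otherwise uniform on $\{1,\dots,2n\}$. The input $x_0$ has label $b$. For $1\le i\le 2n$, the input $x_i$ has label $1$ exactly when $u=i$. Each input has an equally likely complement, which we identify with it. The pair $x_0,\bar x_0$ has probability $6/M$, and the other pairs share the rest equally.

A learner that queries $x_0$ and guesses $u=0$ fails with probability at most $e^{-6}+1/200<0.01$.

Now run the filter on a target with $u=0$. At every step at least $n$ of $x_1,\dots,x_{2n}$ remain unqueried. Each has $v\ge1/(800n)$, and together they have probability at least $1/4$. Thus $a_k(V)\ge(800n)^{-k}/4$. By Lemma 2, the probability that $x_0$ is ever queried is at most

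$$n\cdot\frac6M\cdot4(800n)^k\le0.03 .$$

If it is not queried, the hypothesis errs on $x_0$ with probability $1/2$. Finally, $0.995\cdot0.97/2>0.48$. ■

The filter spends its labels on inputs whose answers it can almost predict. The constructions of Section 5 make this happen repeatedly, at finer and finer scales.

## 4. A criterion for exponential decrease

For the upper bounds we track the unnormalized rate of ties,

$$W(V)=\mathcal P(V)^{2k}a_k(V)=\int\big(\mathcal P(V_x^0)\,\mathcal P(V_x^1)\big)^k\,d\mathcal D(x),$$

where $V_x^y$ is the part of $V$ that gives $x$ the label $y$. No query can increase the integrand at any $x$. For $k=1$ this is, up to a factor of two, the potential of Tosh and Dasgupta (2017), and it is related to the edge weights of Golovin, Krause and Ray (2010).

**THEOREM 1** *If $\mathbf{QBC}(2k)$ satisfies $E\,W(V_n)\le4e^{-\gamma n}$ for all $n$, then*

$$e_n\le Cd\,\exp\big(-\gamma n/(40k^2d)\big),$$

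*where $C$ is an absolute constant.*

The idea is that $n$ queries make ties so rare that they must have consumed exponentially many examples. By Lemma 1, that many examples leave a small error.

**Proof:** Let $m+1=\lfloor\exp(\gamma n/(10kd))\rfloor$. We may assume $m\ge1$, as otherwise the claim is trivial. Let $T_n$ be the index of the $n$th query in the stream, and put $p=(m+1)^{-d-1}$.

After the $n$th query, each example is accepted with probability at most $4^kW(V_n)/\mathcal P(V_n)^{2k}$. If $T_{n+1}\le m$, then $\mathcal P(V_n)\ge\mathcal P(U_m)$. Hence Lemma 1 gives

$$\Pr(T_{n+1}\le m)\le\frac1{m+1}+m\,4^kp^{-2k}\cdot4e^{-\gamma n}\le\frac1{m+1}+(m+1)^{10kd-1}e^{-\gamma n}\le\frac2{m+1}.$$

By Lemma 1 and Jensen's inequality, some $i<m$ has $E[2a_1(U_i)]\le(I_m/m)^{1/(k+1)}$. For each $x$ the posterior probability $F(x)$ is a martingale along the stream, so $a_1$ is a bounded supermartingale. Optional stopping gives

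$$e_n\le E\big[2a_1(U_{\min(i,T_n)})\big]\le(I_m/m)^{1/(k+1)}+\Pr(T_{n+1}\le m).$$

Since $I_m/m=O(d/\sqrt{m+1})$ and $2k+2\le4k$, the theorem follows. ■

## 5. Problems on which the size of the committee matters

### 5.1. Nearly uniform half-spaces

In the parallel planes problem of FSST, the target $w$ is uniform in the unit ball of $R^d$. An input is a pair $(x,t)$, with $x$ a unit vector and $t\in[-1,1]$. Its label is $1$ when $w\cdot x\ge t$. The VC dimension is at most $d+1$, and version spaces are convex. We say that $\mathcal D$ is *within $\lambda$ of uniform* if its density relative to the uniform distribution lies in $[\lambda,1/\lambda]$.

Theorems 1 and 3 of FSST give a bound of $O\big((d/\lambda)\log(d/(\lambda\epsilon\delta))\big)$ labels for a committee of two, with accuracy $\epsilon$ and failure probability $\delta$.

**THEOREM 2** *Consider the parallel planes problem, and let $k\ge1$ and $0<\lambda\le1$.*

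*(a) If $\mathcal D$ is within $\lambda$ of uniform, then $\mathbf{QBC}(2k)$ satisfies, for an absolute constant $C$,*

$$e_n\le Cd\,\exp\Big(-\frac{\lambda^{2/(k+1)}\,n}{Ck^2d}\Big).$$

*(b) Let $\lambda\le10^{-3}$ and $100\ln(1/\lambda)\le d\le1/\lambda$. There is a distribution $\mathcal D$ within $\lambda$ of uniform, the same for all $k$, with the following property. If*

$$\nu=\big\lfloor(d\lambda^2)^{-1/(k+1)}/256\big\rfloor\ge1,$$

*then every $(2k+1)$-vote filter has $e_n\ge\lambda^{5d\lceil n/\nu\rceil}$ for all $n\ge1$.*

For fixed $k$ and $d=\lceil100\ln(1/\lambda)\rceil$, the two rates of decrease agree up to a power of $\log(1/\lambda)$. The lower bound comes from rare targets near the origin. It still applies to the bound of FSST, which depends only logarithmically on $\delta$. Taking $\delta=\epsilon$ shows that their factor $1/\lambda$ cannot be replaced by $\lambda^{-1+\eta}$ for any $\eta>0$, even at a polynomial cost in $d$. In contrast, (a) with $k\approx\log(1/\lambda)$ gives a rate of order $1/(d\log^2(1/\lambda))$.

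**Proof of (a):** We use the following lemma, proved in Appendix A.

**LEMMA 3** *If $\mathcal D$ is within $\lambda$ of uniform, every version space of positive volume satisfies $a_{k+1}(V)\ge\lambda^{2/(k+1)}a_k(V)/(12e)$.*

The mean of $v$ at the next query is $a_{k+1}(V)/a_k(V)$. A query at $x$ multiplies $\mathcal P(V)$ by $F^2+(1-F)^2=1-2v(x)$ on average. Therefore

$$E\,W(V_n)\le E\,\mathcal P(V_n)\le\big(1-\lambda^{2/(k+1)}/(6e)\big)^n,$$

and Theorem 1 applies. ■

**Proof of (b):** We surround the origin by nested shells of common hyperplanes. Put $r_j=\lambda^{4j}$ for $j\ge0$. Let $x$, the sign of $t$, and $|t|$ be independent, the first two being uniform. The density $f$ of $|t|$ equals:

- $1/\lambda$ on the intervals $[r_j,r_j/\lambda^2]$, for $j\ge1$;
- $\lambda$ on the rest of $[0,1/2]$;
- a normalizing constant, which lies in $[1,2]$, on $(1/2,1]$.

For $j\ge1$ we then have

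$$\mathcal D(|t|<r_j)\le\lambda r_j+r_{j+1}/\lambda^3=2\lambda r_j,\qquad tf(t)\ge r_j/\lambda\quad\text{for }r_j\le t\le1. \tag{1}$$

The next lemma, also proved in Appendix A, says that a shell cannot be exhausted quickly.

**LEMMA 4** *Suppose that $V$ contains the open ball of radius $r_j$ about the origin, where $j\ge1$, and that at most $\nu$ of the queries defining $V$ have $|t|<r_{j-1}$. Then*

$$a_k(V)\ge\frac{r_j}{6\lambda d}\,(256\nu)^{-k}.$$

Let $J=\lceil n/\nu\rceil$ and divide the queries into $J$ consecutive blocks of at most $\nu$. Fix a target with $|w|<r_J$. Call the run *stalled* if, for every $j\le J$, all queries in block $j$ have $|t|\ge r_j$.

During block $j$ of a run that is stalled so far, Lemma 4 applies. By (1) and Lemma 2, the next query has $|t|<r_j$ with probability at most $12d\lambda^2(256\nu)^k$. Summed over the block, this is at most $12/256<1/2$. So the run is stalled with probability at least $2^{-J}$.

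A stalled run receives the same labels for all targets with $|w|<r_J$. With the same random choices, it therefore outputs the same hypothesis for $w$ and for $-w$. These two concepts disagree when $|t|<|w\cdot x|$, an event of probability at least $\lambda E|w\cdot x|\ge\lambda|w|/d$. The targets with $r_J/2\le|w|<r_J$ have prior probability at least $r_J^d/2$. Hence

$$e_n\ge2^{-J}\cdot\frac{r_J^d}2\cdot\frac{\lambda r_J}{4d}\ge\lambda^{5dJ}.\qquad■$$

### 5.2. Perceptrons

A perceptron in $R^3$ labels $x$ by $1$ when $w\cdot x\ge0$. We take $w$ uniform on the sphere and use two types of inputs, indexed by angles $t$ modulo $2\pi$:

$$\text{ring inputs }\ x_t=(-\cos t,-\sin t,1),\qquad\text{equator inputs }\ y_t=(-\sin t,\cos t,0).$$

The lengths of the inputs play no role. The *level* of a dyadic angle $t$ is the least $j\ge0$ such that $t$ is a multiple of $\pi2^{-j}$.

For $\beta>1$, define $\mathcal D_\beta$ as follows. With probability $1/2$ it gives $\pm x_t$, with uniform angle and sign. Otherwise it gives $y_t$ for a dyadic $t$, chosen with probability proportional to $2^{-\beta\,\mathrm{level}(t)}$. Since $y_{t+\pi}=-y_t$, the problem is symmetric. We identify each input with its negative.

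In this subsection and in the proof of Lemma 5, the symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $k$ and $\beta$.

**THEOREM 3** *Consider perceptrons in $R^3$ with the uniform prior and input distribution $\mathcal D_\beta$. Let $k\ge1$.*

*(a) If $\beta\le2k+1$, then $\mathbf{QBC}(2k)$ has $e_n\lesssim e^{-\gamma n}$ for some $\gamma=\gamma(k,\beta)>0$.*

*(b) If $\beta>2k+1$, then for every $(2k+1)$-vote filter and every $n\ge1$,*

$$e_n\gtrsim n^{-3(\beta+k)/(\beta-2k-1)} .$$

*Moreover, with probability at least $1/30$ the error of its hypothesis is $\gtrsim n^{-\beta(3k+1)/(\beta-2k-1)}$.*

Taking $\beta=2k+3$ separates $2k+2$ votes from $2k+1$. For example, on $\mathcal D_5$ a committee of four converges exponentially, while every rule based on three votes has $e_n\gtrsim n^{-9}$.

Write $w$ as a positive multiple of $(\cos\varphi,\sin\varphi,z)$. Then $\varphi$ is uniform, and $z$ is independent of it with density $\frac12(1+z^2)^{-3/2}$. Put $\rho=\arccos z$, with $\rho=0$ for $z\ge1$ and $\rho=\pi$ for $z\le-1$. Up to null sets,

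$$x_t\text{ has label }0\iff|t-\varphi|<\rho,\qquad y_t\text{ has label }1\iff\varphi\in[t,t+\pi],$$

where $|t-\varphi|$ is distance on the circle. The variable $\rho$ has an atom of mass $\kappa=(1-1/\sqrt2)/2>1/7$ at each of $0$ and $\pi$. In between, its density is $\frac12(1+\cos^2\rho)^{-3/2}\sin\rho$. This is at most $\rho/2$, and it is at least $\rho/10$ for $\rho\le\pi/2$.

The equator queries confine $\varphi$ to a set $S$ of length $s$. This set is the whole circle before the first such query, and an arc with $s\le\pi$ afterwards.

The threshold in the theorem has a simple origin. For a target with $\rho=0$, the equator inputs that would bisect $S$ produce ties at a rate of about $s^\beta$. The ring inputs produce ties at a rate of about $s\cdot(s^2)^k$. The following lemma, proved in Appendix A, makes this precise.

**LEMMA 5** *Suppose that every ring query so far, if there is any, has found $x_t$ to have label $1$.*

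1. *If there have been at most $n$ ring queries, $n\ge1$, then $a_j(V)\gtrsim s^{2j+1}n^{-3j}$ for $1\le j\le k$.*
2. *The equator inputs contribute $\gtrsim s^\beta$ to $a_k(V)$.*

*Suppose also that there has been a ring query. Let $L$ be the largest distance from a point of $S$ to the nearest queried ring angle.*

3. *The ring inputs contribute $\lesssim(s+L)L^{2k}$ to $a_k(V)$.*
4. *If $L\ge8s$, then $v(x_t)\gtrsim L^2$ for all $t$ within $L/8$ of the midpoint of $S$.*

**Proof of Theorem 3(a):** Let $\Psi=2^uW$, where $u\in\{0,1,2\}$ counts the input types not yet queried. This quantity never increases. We show that whenever $W>0$, the next query multiplies $\Psi$ by at most $1-\gamma_0$ with probability at least $\gamma_0$, for some $\gamma_0(k,\beta)>0$. Then $E\,W(V_n)\le4(1-\gamma_0^2)^n$, and Theorem 1 finishes the proof.

The probability that the next query lies in a given set is that set's share of the integral $W$. We use this in two ways.

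First, if a type that has not been queried has share $\theta$, then $\Psi$ is at least halved with probability $\theta$.

Second, call an ordered family of inputs a *chain* if every concept in $V$ labels it by a threshold function, with a common orientation. A query in a chain determines the labels on one side of it, so these inputs cease to contribute to $W$. Suppose a chain has share $\theta$. With probability at least $\theta/2$, the query lies in the chain and has at least a quarter of the chain's weight on each side, counting the query itself. Then $W$ is multiplied by at most $1-\theta/4$.

Once an equator input has been queried, the undetermined equator inputs form a chain, indexed by the dyadic angles inside $S$. So we are done whenever the equator share is bounded below by a constant. We may therefore assume that the ring share is at least $1/2$, and that a ring input has been queried.

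Suppose that both ring labels have been seen, at angles $t_0$ and $t_1$. Each concept labels the ring by an arc. Hence each of the two arcs between $t_0$ and $t_1$ is a chain, and one of them has share at least $1/4$.

Otherwise all ring labels agree. By the symmetry $w\mapsto-w$ we may assume that they are $1$, so Lemma 5 applies. Let $K\ge8$ be a constant to be chosen. There are two cases.

*Case $L>Ks$.* By parts 3 and 4, the ring contribution to $a_k(V)$ is of order $L^{2k+1}$, with constants independent of $K$. By part 4, the next query is a ring input within $L/K$ of the midpoint of $S$ with probability $\gtrsim1/K$. Its label is $1$ with probability at least $\kappa$, since $\rho=0$ has posterior probability at least $\kappa$. In that event $L$ drops to at most $2L/K$. By part 3, the new ring contribution is $\lesssim(L/K)^{2k+1}$. We fix $K$ so large that this is at most half the old one. As $\mathcal P(V)$ does not increase, the ring part of $W$ is halved, and $W$ is multiplied by at most $3/4$.

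*Case $L\le Ks$.* Now $K$ is fixed. By part 3, the ring contribution is $\lesssim s^{2k+1}\lesssim s^\beta$, because $\beta\le2k+1$. By part 2 the equator share is bounded below by a constant, and we are done. ■

**Proof of Theorem 3(b):** Let $\sigma=\pi2^{-J}$, with $J\ge0$ to be chosen. Let $I$ be the dyadic arc of length $\sigma$ that contains $\varphi$. Let $B$ consist of the inputs $\pm y_t$ with $t$ strictly inside $I$. Then

$$\mathcal D_\beta(B)\lesssim\sum_{j>J}2^{j-J}2^{-\beta j}\lesssim\sigma^\beta .$$

Fix a target with $\rho=0$. All its ring labels are $1$. Until a query falls in $B$, we have $S\supseteq I$ and hence $s\ge\sigma$. By Lemma 2 and part 1 of Lemma 5, the probability that one of the first $n$ queries falls in $B$ is

$$\lesssim n\cdot\frac{\sigma^\beta}{\sigma^{2k+1}n^{-3k}}=n^{3k+1}\sigma^{\beta-2k-1}.$$

We can make this at most $1/2$ with $\sigma\gtrsim n^{-(3k+1)/(\beta-2k-1)}$.

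Let $\mathcal E$ be the event that $\rho=0$ and no query falls in $B$. Then $\Pr(\mathcal E)\ge\kappa/2$. On $\mathcal E$ we have $a_1(V_n)\gtrsim\sigma^3/n^3$, again by part 1. Since $e_n\ge E\,a_1(V_n)$, this proves the first claim.

On $\mathcal E$, the run does not depend on the position of $\varphi$ within $I$. So the label of $y_t$ at the midpoint of $I$ is a fair coin, independent of the hypothesis. This input has probability $\gtrsim\sigma^\beta$. It is misclassified with probability at least $\kappa/4>1/30$, which proves the second claim. ■

### 5.3. The widest gap

Passive learning of perceptrons in $R^3$ needs $O(1/\epsilon)$ labels at constant confidence (Haussler, Kearns & Schapire, 1994). With a non-uniform prior, a single vote can account for almost the whole difference between this and a polylogarithmic number.

**THEOREM 4** *Fix $k\ge1$ and $0<\eta<1$. For arbitrarily small $\epsilon$ there are a prior and an input distribution for perceptrons in $R^3$, both finitely supported, with the following properties.*

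*(a) With probability at least $1-\epsilon$, $\mathbf{QBC}(2k+2)$ identifies the target within $O(\log^{1+1/\eta}(1/\epsilon))$ queries.*

*(b) A $(2k+1)$-vote filter needs a budget of $\Omega(\epsilon^{-1+\eta})$ queries to achieve error at most $\epsilon$ with probability $1/2$.*

*The constants depend only on $k$ and $\eta$.*

**Proof:** Let $r$ be large, and put

$$K=40\cdot12^{k+1}r,\qquad A=\lceil K^{1/\eta}\rceil,\qquad\Lambda=A^r,\qquad\epsilon=1/(5\Lambda).$$

The target is a uniformly chosen leaf of the complete $A$-ary tree of depth $r$. Each node other than the root is an input, which asks whether the target lies under it. To realize this by perceptrons, place the leaves in order on a circle of latitude other than the equator. The leaves under a node form an arc, and a plane through the origin cuts off this arc.

A node of height $h$, where $0\le h<r$, has probability

$$\mu_h=\frac{(K/A^k)^h}{Z\Lambda},$$

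divided equally between its input vector and the negative of that vector. The nodes of height $h$ have total probability $(K/A^{k+1})^h/Z$, so the normalizing constant satisfies $1\le Z\le2$. The weights are chosen so that the larger committee prefers high nodes, while smaller committees prefer leaves.

*(a)* Let the *top* be the lowest node that has all of $V$ under it. Call a child of the top *live* if it has a leaf in $V$. A query is *shallow* if it is a live child. Otherwise it lies strictly below a live child, and is *deep*. A shallow query eliminates a child or lowers the top, so there are at most $rA$ of them.

Suppose that fewer than $A/2$ deep queries have been made and that $|V|\ge2$. A live child can have lost leaves only through negative answers at nodes strictly below it. Each such query was deep and removed at most a fraction $1/A$ of the child's leaves. So every live child retains at least half of its leaves.

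Let there be $b\ge2$ live children, of height $h$. Each has posterior probability between $1/(2b)$ and $2/3$, and so has $v\ge1/(6b)$. Their contribution to $a_{k+1}(V)$ is at least $b\mu_h(6b)^{-k-1}$.

There are at most $bA^i$ nodes $i$ levels below them. Each has probability $\mu_h(A^k/K)^i$ and $v\le2A^{-i}/b$. The total deep contribution is thus at most

$$b\mu_h(2/b)^{k+1}\sum_{i\ge1}K^{-i}.$$

Hence the next query is deep with probability at most $2\cdot12^{k+1}/K=1/(20r)$.

By comparison with a binomial variable of mean $A/10$, the probability of $A/2$ deep queries among the first $2rA$ is at most $(e/5)^{A/2}$. For large $r$ this is below $\epsilon$, because $A\ge r^{1/\eta}$. Otherwise the algorithm reaches $|V|=1$ within $2rA=O(r^{1+1/\eta})$ queries, and $r\le\log(1/\epsilon)$.

*(b)* Consider a fictitious run in which the filter is always told that the target is not under the queried node. Call a leaf *covered* if it lies under a queried node. Stop this run after $n$ queries, or as soon as more than half of the leaves are covered.

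Before it stops, each uncovered leaf has $v\ge1/(2\Lambda)$, and these leaves have total input probability at least $1/4$. A node of height $h$ has $v\le2A^h/\Lambda$. By the second bound of Lemma 2, the next query has height $h$ with probability at most

$$\max_{0\le j\le k}\ 4^k\,\frac{(K/A^{k+1})^h\,(2A^h/\Lambda)^j}{\frac14(2\Lambda)^{-j}}\le4^{2k+1}(K/A)^h .$$

Such a query covers a fraction $A^h/\Lambda$ of the leaves. The expected fraction covered by one query is therefore at most $4^{2k+1}K^r/\Lambda\le4^{2k+1}\Lambda^{\eta-1}$. If $n\le\Lambda^{1-\eta}/(10\cdot4^{2k+1})$, the expected fraction covered at the end is at most $1/10$.

With the same random choices, the real run follows the fictitious one until the target is covered. The target is covered with probability at most $1/10$. The fictitious run covers more than half of the leaves with probability at most $1/5$. In the remaining case the output is that of the fictitious run, which is independent of the target.

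A hypothesis with error at most $\epsilon$ must be correct on every leaf input, so it can succeed for only one target. The probability of success is thus at most $3/10+1/\Lambda<1/2$. ■

## 6. Competing with arbitrary selective samplers

We now show that the loss in Proposition 1 is essentially the worst possible. The competitor below may know $\mathcal P$ and $\mathcal D$, inspect all its examples, and query them in any order. Sabato and Hess (2016) emulate such learners on a stream by running them as subroutines. Here the competitor appears only in the analysis. We answer its queries by majority vote, a device used for membership queries by Hegedűs (1995).

**THEOREM 5** *Let $M,N\ge1$ and $0<\delta\le1/2$. Suppose that some learner draws $M$ examples, asks for at most $N$ of their labels, and has error at most $\epsilon$ with probability at least $1-\delta$, the target being drawn from $\mathcal P$. Put $R=(M/\delta)(N/\delta)^{k+1}$, and let $m$ be the least positive integer with $m\ge Rd\log(m+1)$.*

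*Then $\mathbf{QBC}(2k)$, run on $m$ examples, has error at most $2\epsilon$ with probability at least $1-6\delta$. Its expected number of queries is at most*

$$\frac{dN}{\delta}\Big(\frac{2M}\delta\Big)^{1/(k+1)}\log(m+1),\qquad\text{where }\log(m+1)=O(\log(dR)).$$

**Proof:** Put $\tau=\delta/N$. Let $B_i$ be the set of inputs on which both labels have posterior probability above $\tau$ under $U_i$. On $B_i$ we have $b_k(4v)^{k+1}\ge b_k(2\tau)^{k+1}\ge\tau^{k+1}$. By Lemma 1, some $i<m$ satisfies

$$E\,\mathcal D(B_i)\le\frac{I_m}{m\tau^{k+1}}\le\frac\delta M .$$

Run the competitor on a fresh sample, and answer each of its queries by the more probable label under $U_i$. Call its output $\tilde h$. The fresh sample meets $B_i$ with probability at most $\delta$. Given $U_i$, the simulated queries are independent of the target. So if the sample misses $B_i$, some answer is wrong with probability at most $N\tau=\delta$. If no answer is wrong, $\tilde h$ is the output of a genuine run. Therefore

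$$\Pr\big(\mathcal D(\tilde h\ne c)>\epsilon\big)\le3\delta .$$

Let $h$ be the output of the committee. Given the committee's history and the randomness of the simulation, $h$ and $c$ have the same distribution. So the same bound holds with $h$ in place of $c$. The triangle inequality gives the claim about the error.

By Hölder's inequality and Lemma 1, the expected number of queries is

$$\sum_{i<m}E\int b_k(4v_{U_i})^k\,d\mathcal D\le m^{1/(k+1)}I_m^{k/(k+1)}=I_m\,(m/I_m)^{1/(k+1)} .$$

The minimality of $m$ gives $m\le2RI_m$, which yields the stated bound. ■

For fixed $d$ and $\delta$, a committee of about $2\log M$ members thus uses at most $N$ times a power of $\log M$ labels. It may draw quasi-polynomially many unlabeled examples to do so. Conversely, Proposition 1 shows that a polylogarithmic overhead requires $\Omega(\log M/\log\log M)$ votes per example. Markov's inequality converts its bound on the budget into a bound on the expected number of queries.

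## 7. Summary

No fixed committee is adequate for all selective sampling problems, even for perceptrons in three dimensions with the uniform prior. For nearly uniform half-spaces, the size of the committee determines the power of $1/\lambda$ in the worst-case label complexity, and the power obtained by FSST is the right one for two members. In general, a committee of $2k$ loses a factor of about $M^{1/(k+1)}$ against a learner with $M$ unlabeled examples.

Several questions remain. We have not shown that the exponents in Theorem 3(b) are optimal. We do not know whether a gap as wide as that of Theorem 4 can occur with a uniform prior. We also do not know whether exponential decrease for one committee always implies it for all larger ones.

## Appendix A. Proofs of Lemmas 3–5

**Proof of Lemma 3:** Fix the direction $x$. The uniform distribution on a convex body has log-concave marginals, and these have log-concave distribution and tail functions (Prékopa, 1973). So $v=F(1-F)$ is a log-concave function of $t$. It has maximum $1/4$ and vanishes outside $[-1,1]$.

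For $y\ge0$, let $\ell(y)$ be the length of the interval $\{t:v\ge e^{-y}/4\}$. The function $\ell$ is concave and nonnegative, so $\ell(y+1)-\ell(y)\le\ell(1)$. For $\tau\le1/4$, we split $\{0<v<\tau\}$ into the sets $\{\tau e^{-i-1}\le v<\tau e^{-i}\}$ and obtain

$$\int_{v<\tau}v^k\,dt\le2\ell(1)\tau^k .$$

Also $\int v^{k+1}dt\ge\ell(1)(4e)^{-k-1}$. Integrating over $x$ and using both bounds on the density gives

$$\int_{v<\tau}v^k\,d\mathcal D\le2(4e)^{k+1}\tau^k\lambda^{-2}\,a_{k+1}(V).$$

With $\tau=\lambda^{2/(k+1)}/(4e)$, the right side equals $2a_{k+1}(V)/\tau$. The set $\{v\ge\tau\}$ contributes at most $a_{k+1}(V)/\tau$ to $a_k(V)$. Hence $a_k(V)\le3a_{k+1}(V)/\tau$. ■

**Proof of Lemma 4:** Write $r=r_j$. Let $\omega(y)$ be the probability that the first coordinate of a uniform unit vector exceeds $y$. Choose $y_0$ with $\omega(y_0)=1/(4\nu)$.

The density of this coordinate is proportional to $(1-y^2)^{(d-3)/2}$ and is at most $\sqrt d/2$. Hence $\omega(1/d)\ge1/4$, so $y_0\ge1/d$. The standard bound $\omega(y)\le e^{-dy^2/2}$ (Ball, 1997), with $d\ge100\ln(1/\lambda)$ and $\nu\le\lambda^{-2}$, gives $y_0\le1/4$.

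On $[0,1/2]$ the logarithmic derivative of the density is at least $-d$. So the mass of $[y_0,y_0+1/d]$ is at most $e$ times the mass of $[y_0+1/d,y_0+2/d]$. It follows that

$$\omega(y_0+1/d)\ge\frac{\omega(y_0)}{1+e}\ge\frac1{16\nu}.$$

Put $R=r/y_0$. Then $R\le rd<r_{j-1}$, so at most $\nu$ queries cut the ball of radius $R$. Each removes at most a fraction $\omega(y_0)$ of its boundary sphere. Since $V$ is convex and contains the origin, it contains at least $3/4$ of the volume of this ball. The ball of radius $(1-1/d)R$ has at most $1/e$ of that volume. So $|w|\ge(1-1/d)R$ with posterior probability at least $1-4/(3e)>1/2$.

Let $t_1=(1+1/d)r$. For such $w$ we have $t_1/|w|\le y_0(1+4/d)\le y_0+1/d$. Averaging over $w$ and over uniform $x$ gives

$$E_xF(x,t_1)\ge\frac1{32\nu}. \tag{2}$$

We claim that for every direction $x$,

$$\int_r^1v(x,t)^kf(t)\,dt\ge\frac r{3\lambda d}\Big(\frac{F(x,t_1)}8\Big)^k. \tag{3}$$

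Suppose first that $F(x,r)\le1/2$. On $[r,t_1]$ we then have $v\ge F(x,t_1)/2$ and $f=1/\lambda$, and (3) follows.

Otherwise the posterior median $t_0$ of $w\cdot x$ exceeds $r$. Put $G(t)=1-F(x,t)$. Scaling towards the origin maps $V$ into itself, so $G(\theta t)\le\theta^dG(t)$ for $\theta\ge1$ and $t>0$. On the interval $[t_0,(1+\frac1{2d})t_0]$ we therefore have $1/2\le G\le\sqrt e/2$, and so $v\ge1/8$. This interval lies in $[r,1]$, because $G<1$ on it. By (1), the integral of $f$ over it is at least

$$\frac r\lambda\ln\Big(1+\frac1{2d}\Big)\ge\frac r{3\lambda d}.$$

This proves (3).

The quantity $a_k(V)$ is at least half the average over $x$ of the left side of (3). Jensen's inequality and (2) complete the proof. ■

**Proof of Lemma 5:** Let $\Delta(\varphi)$ be the distance from $\varphi$ to the nearest queried ring angle, or $\pi$ if there is none. Up to a null set, $V=\{\varphi\in S,\ \rho\le\Delta(\varphi)\}$. Therefore

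$$\kappa s/2\pi\le\mathcal P(V)\le s/2\pi .$$

The event $\rho=0$ has posterior probability at least $\kappa$. So each $x_t$ has label $1$ with posterior probability at least $\kappa$.

*Part 1.* Put $\ell=s/(32n)$. Consider the angles $t\in S$ at distance more than $4\ell$ from the queried ring angles and from the endpoints of $S$. They form a set of length at least $s/2$. For such a $t$, every pair with $|\varphi-t|<\ell$ and $\ell<\rho<2\ell$ lies in $V$ and gives $x_t$ the label $0$. These pairs have prior probability $\gtrsim\ell^3$. So $v(x_t)\gtrsim\ell^3/s\gtrsim s^2/n^3$. Integrating over $t$ gives the claim.

*Part 2.* If $S$ is the whole circle, each label of $y_0$ has posterior probability at least $\kappa/2$. Otherwise the middle third of $S$ contains a dyadic angle $t$ with $\pi2^{-\mathrm{level}(t)}\ge s/6$. The input $y_t$ has probability $\gtrsim s^\beta$, and each of its labels has posterior probability at least $\kappa/3$.

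*Part 3.* For $x_t$ to have label $0$, we need $0<\rho\le L$ and $t$ within distance $L$ of $S$. The first condition has posterior probability at most $L^2/(4\kappa)$. The second confines $t$ to a set of length at most $s+2L$.

*Part 4.* The function $\Delta$ is $1$-Lipschitz, so $\Delta\ge L-s\ge L/2$ on $S$. If $t$ is within $L/8$ of the midpoint of $S$, then $|t-\varphi|<L/4$ for all $\varphi\in S$. Every pair with $\varphi\in S$ and $L/4<\rho<L/2$ thus lies in $V$ and gives $x_t$ the label $0$. These pairs have posterior probability $\gtrsim L^2$. ■
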